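# Reconciling a Bounded Block of Similar Strings to Within an Additive Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two hosts hold sets of $q$-ary strings of length $n$. Their symmetric difference is a *block*: at most $h$ strings at pairwise Hamming distance at most $\ell$. For fixed $h\ge2$ and $\ell\ge1$, and $q$ a fixed power of two, we show that the minimum information exchange in one deterministic round is $n\log q+e\log n+O(1)$ bits, where $e=h\lfloor\ell/2\rfloor+(\ell\bmod 2)$. The binary scheme of Gabrys and Farnoud has $(h-1)\ell$ in place of $e$. We also treat a fixed number $t$ of blocks with distinct identifiers on a known set of at most $n/3$ coordinates. Here $tn\log q+O(\log n)$ bits suffice, against a previous leading term of $t^2n$ for binary strings. When the identifier length is at least a suitable constant times $\log n$, the optimum is $t(n\log q+e\log n)+O(1)$. All the schemes are linear and run in polynomial time.

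## I. Introduction

Host A stores a set $\mathcal S^A\subseteq\mathbb F_q^n$ and Host B stores a set $\mathcal S^B\subseteq\mathbb F_q^n$. Host A sends a single message, from which Host B must compute the symmetric difference $\mathcal S^A\triangle\mathcal S^B$. The necessary length of the message depends on what is known in advance about this difference.

When only a bound on its size is known, the problem is solved by polynomial interpolation or by error-correcting codes [2], [3], [4]; see [5] for recent work. For a bounded difference, each differing string then costs about $n\log q$ bits. The work in [6] takes the distances between strings into account, but asks only for approximate recovery.

Gabrys and Farnoud [1] introduced an exact version for databases that hold several revisions of each document. In their model the difference consists of at most $t$ blocks, each with at most $h$ strings and diameter at most $\ell$. For binary strings they give two schemes. The first handles one block with about $n+(h-1)\ell(\log n+1)$ bits. The second handles $t$ blocks with about $t^2n+2th(\ell+t)\log n$ bits, provided that the blocks carry distinct identifiers of fewer than $\log n$ bits. The optimal cost was left open.

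A linear scheme for one block is also a code correcting one cluster of errors in an $n$-dimensional array. Yaakobi and Etzion [7] studied such codes for growing dimension. They came within two bits of the counting bound for two adjacent errors, and left general clusters of size three or more open. Berend, Elishco and Schwartz [8] treat bursts of weight two.

We determine how far the two schemes of [1] can be improved when $q,t,h,\ell$ are fixed, $q$ is a power of two, and $n$ grows. For $h\ge2$ and $\ell\ge1$, put
$$e=h\lfloor \ell/2\rfloor+(\ell \bmod 2). \tag{1}$$

1. For one block, the optimum is $n\log q+e\log n+O(1)$ bits. Thus the first binary scheme of [1] is optimal up to a constant when $h=2$. For large $h$, about half or more of its logarithmic term can be removed.
2. For $t$ blocks with identifiers of length at most $n/3$, the cost is at most $tn\log q+O(\log n)$. If the identifiers also have length at least $c\log n$, for a constant $c=c(q,h,\ell)$, the optimum is $t(n\log q+e\log n)+O(1)$.

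The construction starts from a short message that leaves Host B with a bounded list of possible shapes for the block. A bounded number of questions to Host A would resolve the list, but the model allows no questions. We show that they can be answered without being asked. Most coordinates are common to all strings of the block and must be transmitted anyway. We transmit them in a form that also evaluates a branching program, which selects the answer that Host B needs. Each such program adds one bit to the message.

Several ingredients come from earlier work. Labelling strings by syndromes, recovering their offsets, and then solving for one base string is the plan of [1]. The saving obtainable from a question by the receiver was studied by Orlitsky [9]. Bounded lists are obtained from algebraic dimension in [10]. Representing a branching program by a triangular linear system goes back to Valiant [11] and to Ishai and Kushilevitz [12]. Computing in memory that is already full of other data is the idea of catalytic computation [13]. Our contribution is to use the transmitted strings as that memory, and so remove the interaction at constant additive cost.

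Section II defines the model and Section III proves the lower bound. Section IV gives the scheme for one block, and Section V extends it to blocks with identifiers. Section VI concludes. Two lemmas are proved in the appendices.

## II. Model and Preliminaries

Throughout, $q$ is a power of two, logarithms are to base two, and $n$ is sufficiently large. Implied constants and the exponents of running times may depend on $q,t,h,\ell$ and $e$. For $C\subseteq[n]$, the restriction of $\mathbf x$ to $C$ is $\mathbf x_C$.

**Definition 1** ([1]). A *block* is a nonempty set of at most $h$ strings at pairwise Hamming distance at most $\ell$. The sets $\mathcal S^A,\mathcal S^B$ are *$(t,h,\ell)$-sets* if their symmetric difference is a union of at most $t$ blocks. They have *identifiers on $I\subseteq[n]$* if the blocks can be chosen so that $\mathbf x_I$ is constant on each block and differs between blocks.

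The set $I$ is known to both hosts. For $t=1$ and $I=\emptyset$, the identifier condition is no restriction.

**Definition 2.** A coordinate is *active* for $D\subseteq\mathbb F_q^n$ if two elements of $D$ differ in it. The family of all sets with at most $e$ active coordinates, including the empty set, is denoted by $\mathcal D_e$.

Every member of $\mathcal D_e$ has at most $q^e$ elements.

**Example 1.** The binary set $\{100011,\ 010011,\ 001011\}$ is a block for $h=3$ and $\ell=2$. Its active coordinates are $1,2,3$, so it belongs to $\mathcal D_3$.

A *scheme with $R$ bits* assigns an $R$-bit message to every set $\mathcal S^A$. The message and $\mathcal S^B$ must determine the difference whenever the difference is of the allowed kind. There is no randomness, no error, and no limit on the sizes of the two sets.

For a function $f$ from $\mathbb F_q^n$ to a vector space over $\mathbb F_2$, write
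$$f[\mathcal S]=\sum_{\mathbf x\in\mathcal S}f(\mathbf x).$$
In a *linear* scheme Host A sends $\phi[\mathcal S^A]$ for some function $\phi$. Host B adds $\phi[\mathcal S^B]$ and obtains $\phi[D]$, where $D=\mathcal S^A\triangle\mathcal S^B$. It therefore suffices to recover $D$ from $\phi[D]$.

We identify strings of $s$ bits with the field of $2^s$ elements by an $\mathbb F_2$-linear bijection. This field can be constructed in deterministic time polynomial in $s$ [14]. The $j$-th bit of an object $z$ is $\operatorname{bit}_j(z)$.

A *branching program* is a directed acyclic graph with a start node $v^\circ$. Each inner node $v$ has an index $j(v)$ and successors $v_0,v_1$, which may coincide. On input $z$, the program moves from $v$ to $v_b$, where $b=\operatorname{bit}_{j(v)}(z)$. Each sink is labelled with an output.

## III. Bounds on Information Exchange

We first identify the number in (1), and then count the possible differences.

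**Lemma 1.** *Let $h\ge2$, $\ell\ge1$, and let $e$ be given by (1). Every block has at most $e$ active coordinates. Moreover, $\mathbb F_q^e$ contains a block for which all $e$ coordinates are active.*

*Proof.* Put $r=\lfloor\ell/2\rfloor$ and fix an element $\mathbf a$ of the block. Replace each element $\mathbf x$ by the binary indicator vector of the support of $\mathbf x+\mathbf a$. This preserves the active coordinates and does not increase distances.

Arrange the resulting vectors, with repetitions, in a cycle in which those of even weight are consecutive. Each active coordinate changes at least twice around the cycle. A step between vectors of equal parity has even length, hence length at most $2r$. At most two steps join vectors of different parity, and each has length at most $\ell$. The cycle therefore has length at most $2rh+2(\ell\bmod2)=2e$, which proves the first statement.

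For the second, split $[e]$ into one part of size $\lceil\ell/2\rceil$ and $h-1$ parts of size $r$. The indicator vectors of the parts form the required block. ∎

**Theorem 1.** *Fix $q$, $t$, $h\ge2$ and $\ell\ge1$, and let $\log_q t\le|I|\le n/3$. Every scheme for $(t,h,\ell)$-sets with identifiers on $I$ uses at least*
$$t(n\log q+e\log n)-O(1)$$
*bits. In particular, every scheme for $(1,h,\ell)$-sets uses at least $n\log q+e\log n-O(1)$ bits.*

*Proof.* Taking $\mathcal S^B=\emptyset$ shows that distinct allowed differences need distinct messages. Let $n'=n-|I|$. Fix an identifier, choose $e$ coordinates outside $I$, and choose values for the other $n'-e$ coordinates outside $I$. Lemma 1 gives a block for each choice, and different choices give different blocks. Hence there are at least
$$\binom{q^{|I|}}{t}\left(\binom{n'}{e}q^{n'-e}\right)^t=\Omega\big((q^nn^e)^t\big)$$
allowed differences. ∎

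For comparison, the lower bound of [1, Theorem 2] for $t=1$ is at most $n\log q+(h-2)\lfloor\ell/2\rfloor\log n+O(1)$ bits. The rest of the paper is devoted to attaining Theorem 1.

## IV. Reconciling $(1,h,\ell)$-sets

In this section $e\ge1$ is any fixed integer, and we reconcile every difference $D\in\mathcal D_e$. By Lemma 1 this covers $(1,h,\ell)$-sets.

Each string will have a label of $O(\log n)$ bits. A checksum $\psi[D]$ of the labels determines $D$ up to translation, but is too long to send. We send a projection $y[D]$ that leaves a bounded number of candidates for it. Host B then needs a bounded number of bits of $\psi[D]$, at positions that depend on $y[D]$. Host A does not know $y[D]$, since $D$ depends on $\mathcal S^B$. The next example shows how such a bit can be delivered nevertheless.

**Example 2.** Let $q=2$. Suppose that $|D|$ is odd and that every element of $D$ begins with $a_1a_2a_3$. Let $b,f_0,f_1$ be bit-valued functions. Host B knows $\beta=b[D]$ and wants $f_\beta[D]$. Encode each string by the four bits
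$$x_1,\qquad x_1+x_2+b(\mathbf x)(x_2+x_3),\qquad x_2+f_0(\mathbf x),\qquad x_3+f_1(\mathbf x).$$
Their sums over $D$ are
$$a_1,\qquad a_1+a_{2+\beta},\qquad a_2+f_0[D],\qquad a_3+f_1[D],$$
which reveal $f_\beta[D]$. If this answer lets Host B deduce $f_{1-\beta}[D]$, then all of $a_1,a_2,a_3$ are revealed too. The question has cost one extra bit.

The general scheme must also handle even $|D|$, and active coordinates that fall among those used for the computation. We first set up the checksum and its projection, beginning with objects that do not depend on $n$.

Let $m_1,\dots,m_k$ be a list in which every monomial of degree at most $2e-1$ in six variables occurs exactly $2e$ times. Let $M=(M_1,\dots,M_N)$ be the vector of all monomials of degree at most $2q^e-1$ in $k$ variables.

For a six-tuple $\xi$, put $\Gamma_0(\xi)=(m_1(\xi),\dots,m_k(\xi))$. For $i\in[k]$, let $\Gamma_i(\xi)$ be the $k$-tuple with $\xi_1$ in position $i$ and zeros elsewhere. For each $W\subseteq\mathbb F_q^e$ and each $(i_1,\dots,i_e)\in\{0,\dots,k\}^e$, define
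$$F(\mathbf c,\xi^{(1)},\dots,\xi^{(e)})=\sum_{\mathbf w\in W}M\Big(\mathbf c+\sum_{s=1}^e w_s\,\Gamma_{i_s}(\xi^{(s)})\Big). \tag{2}$$
This gives finitely many polynomial maps $F=(F_1,\dots,F_N)$ over $\mathbb F_q$, each in $d=k+6e$ variables.

**Lemma 2.** *There are a finite extension $\mathbb F_0$ of $\mathbb F_q$, a $d\times N$ matrix $\Pi$ over $\mathbb F_0$, and polynomials $G_1,\dots,G_N\in\mathbb F_0[Y_1,\dots,Y_d,Z]$, monic in $Z$, such that*
$$G_i(\Pi F,F_i)=0$$
*as a polynomial identity, for every $i$ and every map $F$ in (2).*

The proof is in Appendix A. Let $B\ge2$ bound the degrees of the $G_i$ in $Z$.

Let $\mathbb F$ be the smallest extension of $\mathbb F_0$ whose size $Q=q^\mu$ satisfies $Q^6\ge n$. Then
$$Q\le|\mathbb F_0|\,n^{1/6}. \tag{3}$$
Choose disjoint sets $P_1,\dots,P_k\subseteq[n]$ of size $\mu$, and read $\mathbf x_{P_i}$ as an element of $\mathbb F$ through a basis over $\mathbb F_q$. Let $J$ be the set of the other coordinates, and assign distinct points $\alpha_j\in\mathbb F^6$ to the $j\in J$. Define the *label* $u(\mathbf x)\in\mathbb F^k$, the checksum $\psi$, and its projection $y$ by
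$$u_i(\mathbf x)=\mathbf x_{P_i}+\sum_{j\in J}x_j\,m_i(\alpha_j),\qquad \psi(\mathbf x)=M(u(\mathbf x)),\qquad y(\mathbf x)=\Pi\,\psi(\mathbf x). \tag{4}$$
The map $u$ is $\mathbb F_q$-linear.

**Lemma 3.** *The map $u$ is injective on the vectors of weight at most $e$. Moreover, for $D\in\mathcal D_e$:*

*(a) $\psi[D]$ determines the set of labels $u(D)$, and $\psi[D]\ne0$ if $D\neq\emptyset$;*

*(b) $G_i(y[D],\psi_i[D])=0$ for all $i\in[N]$.*

*Proof.* Given at most $s$ distinct points of an affine space, a product of at most $s-1$ affine functions can be chosen to vanish at all of them except a prescribed one. So the vectors of monomials of degree at most $s-1$, evaluated at these points, are linearly independent.

Let $\mathbf x\ne0$ have weight at most $2e$. If $\mathbf x_J=0$, then $u(\mathbf x)\ne0$ by (4). Otherwise the independence above, with $s=2e$, gives a monomial $m$ of degree at most $2e-1$ with $\sum_{j\in J}x_jm(\alpha_j)\ne0$. This monomial equals $m_i$ for $2e$ indices $i$. At most $2e-1$ of the $\mathbf x_{P_i}$ are nonzero, so $u_i(\mathbf x)\neq0$ for one of these indices. The first statement follows by linearity.

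In particular, $u$ is injective on $D$, and $\psi[D]=\sum_{\mathbf c\in u(D)}M(\mathbf c)$. By the independence above, with $s=2q^e$, distinct sets of at most $q^e$ labels have distinct sums. This proves (a).

For (b), choose distinct coordinates $j_1,\dots,j_e$ that include all the active ones, and let $\boldsymbol\delta_j$ be the $j$-th unit vector. Then
$$D=\Big\{\mathbf a+\sum_{s=1}^e w_s\boldsymbol\delta_{j_s}:\mathbf w\in W\Big\}$$
for some $\mathbf a$ and some $W\subseteq\mathbb F_q^e$. If $j\in J$, then $u(\boldsymbol\delta_j)=\Gamma_0(\alpha_j)$. If $j\in P_i$, then $u(\boldsymbol\delta_j)=\Gamma_i(\xi)$ for some $\xi\in\mathbb F^6$. Hence $\psi[D]$ is a value of one of the maps (2), with $\mathbf c=u(\mathbf a)$. Since $y[D]=\Pi\psi[D]$, Lemma 2 applies. ∎

The next lemma supplies Host B's questions. It is proved in Appendix B.

**Lemma 4.** *Let $\kappa=N(B-1)$. There are functions $p_1,\dots,p_\kappa$ from $\mathbb F^d$ to the bit positions of $\mathbb F^N$ such that, for $D\in\mathcal D_e$, the vector $\psi[D]$ is determined by $y[D]$ and the bits*
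$$\operatorname{bit}_{p_s(y[D])}(\psi[D]),\qquad s\in[\kappa].$$
*Each $p_s$ is computed by a branching program with $O(Q^5\log Q)$ nodes, which can be constructed in polynomial time.*

By (3), these programs have $O(n^{5/6}\log n)$ nodes. This is the reason for indexing the coordinates by points of $\mathbb F^6$.

### A. Encoding

Put $\lambda=(e+1)(N\mu+1)=O(\log n)$, and let $\mathbb E$ be the field with $q^\lambda$ elements. Fix an $\mathbb F_2$-linear map $\tau:\mathbb E\to\mathbb F_2$ with $\tau(1)=1$. Take $2e+1$ copies of each of the $\kappa$ branching programs.

Partition $J$ into the following sets.

- Sets $T_0,\dots,T_e$, each of size $N\mu$.
- *Registers*, each of size $\lambda$. Every copy of a program has one register for each node $v$, and a second register $\bar v$ for each inner node $v$. Their contents are written $\mathbf x_v,\mathbf x_{\bar v}\in\mathbb E$.
- The set $T$ of all remaining coordinates.

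The first two items use $O(n^{5/6}\log^2n)$ coordinates. So the partition exists, and $|T|\ge N\mu$.

Host A sends $\phi[\mathcal S^A]$, where $\phi(\mathbf x)$ consists of four parts.

1) The projection $y(\mathbf x)$.

2) The vector $\sigma(\mathbf x)=(\sigma_0(\mathbf x),\dots,\sigma_e(\mathbf x))$, where
$$\sigma_i(\mathbf x)=(\psi(\mathbf x),0)\cdot(\mathbf x_{T_i},1). \tag{5}$$
Both factors are strings of $N\mu+1$ symbols, and they are multiplied in the field with $q^{N\mu+1}$ elements. We regard $\sigma(\mathbf x)$ as an element of $\mathbb E$.

3) For every copy of a program, the following values, computed in $\mathbb E$. Each inner node $v$ contributes
$$\begin{aligned}
\theta_v(\mathbf x)&=\sigma(\mathbf x)\,(\mathbf x_v+\mathbf x_{v_0})+\operatorname{bit}_{j(v)}(y(\mathbf x))\,\mathbf x_{\bar v},\\
\theta_{\bar v}(\mathbf x)&=\sigma(\mathbf x)\,\mathbf x_{\bar v}+\sigma(\mathbf x)^2\,(\mathbf x_{v_0}+\mathbf x_{v_1}).
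\end{aligned}\tag{6}$$
Each sink $v$, with output $p$, contributes
$$\theta_v(\mathbf x)=\sigma(\mathbf x)\,\mathbf x_v+\operatorname{bit}_p(\psi(\mathbf x)). \tag{7}$$
The copy also contributes the single bit $\theta_*(\mathbf x)=\tau(\sigma(\mathbf x)\,\mathbf x_{v^\circ})$.

4) The product $\eta(\mathbf x)=\psi(\mathbf x)\cdot\mathbf x_T$ in the field with $q^{|T|}$ elements, where $\psi(\mathbf x)$ is padded with zeros.

**Claim 1.** *The message has $n\log q+e\log n+O(1)$ bits.*

*Proof.* Part 1 has $d\log Q=\sum_i|P_i|\log q+6e\log Q$ bits. Part 2 has $\sum_i(|T_i|+1)\log q$ bits. Part 3 has $\lambda\log q$ bits for each register and one more bit for each copy. Part 4 has $|T|\log q$ bits. The sets $P_i$, $T_i$, $T$ and the registers partition $[n]$, so the total is
$$n\log q+6e\log Q+(e+1)\log q+(2e+1)\kappa.$$
Finally, $6e\log Q=e\log n+O(1)$ by (3) and $Q^6\ge n$. ∎

### B. Decoding

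Host B knows $\phi[D]$. Write
$$\hat\sigma=\sigma[D],\qquad b_v=\operatorname{bit}_{j(v)}(y[D]).$$
The decoder first finds the offsets between the elements of $D$, and then finds one element. We begin with two claims. The first replaces the assumption in Example 2 that $|D|$ is odd.

**Claim 2.** *If $D\in\mathcal D_e$ is nonempty, then $\hat\sigma\neq0$.*

*Proof.* One of the $e+1$ sets $T_i$ contains no active coordinate. For this $i$ and any $\mathbf a\in D$, we have $\sigma_i[D]=(\psi[D],0)\cdot(\mathbf a_{T_i},1)$. The first factor is nonzero by Lemma 3(a), and the second is nonzero because of its last symbol. ∎

Consider a copy of the program for $p_s$, run on the input $y[D]$. Let $V$ be the set of inner nodes that it visits and let $v^\bullet$ be the sink that it reaches. If $\hat\sigma\ne0$, Host B can compute the bit
$$\theta_*[D]+\tau\Big(\theta_{v^\bullet}[D]+\sum_{v\in V}\big(\theta_v[D]+b_v\,\hat\sigma^{-1}\theta_{\bar v}[D]\big)\Big). \tag{8}$$

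**Claim 3.** *Let $D\in\mathcal D_e$ be nonempty. If no register of the copy contains an active coordinate, then (8) equals $\operatorname{bit}_{p_s(y[D])}(\psi[D])$.*

*Proof.* Fix $\mathbf a\in D$. Every element of $D$ agrees with $\mathbf a$ on the registers of this copy. In characteristic two, $\sum_{\mathbf x\in D}\sigma(\mathbf x)^2=\hat\sigma^2$. Summing (6) over $D$ therefore gives
$$\begin{aligned}
\theta_v[D]&=\hat\sigma\,(\mathbf a_v+\mathbf a_{v_0})+b_v\,\mathbf a_{\bar v},\\
\theta_{\bar v}[D]&=\hat\sigma\,\mathbf a_{\bar v}+\hat\sigma^2\,(\mathbf a_{v_0}+\mathbf a_{v_1}).
\end{aligned}\tag{9}$$
For either value of $b_v$, it follows that
$$\theta_v[D]+b_v\,\hat\sigma^{-1}\theta_{\bar v}[D]=\hat\sigma\,(\mathbf a_v+\mathbf a_{v_{b_v}}).$$
The node $v_{b_v}$ is the one that follows $v$ in the run. Hence the sum over $V$ telescopes to $\hat\sigma(\mathbf a_{v^\circ}+\mathbf a_{v^\bullet})$.

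By (7), $\theta_{v^\bullet}[D]=\hat\sigma\mathbf a_{v^\bullet}+f$, where $f=\operatorname{bit}_{p_s(y[D])}(\psi[D])$. So (8) equals $\tau(\hat\sigma\mathbf a_{v^\circ})+\tau(\hat\sigma\mathbf a_{v^\circ}+f)=f$. ∎

The decoding algorithm is as follows.

1) If $\hat\sigma=0$, output $\emptyset$ and stop.
2) For each $s\in[\kappa]$, compute (8) in all $2e+1$ copies of the program and take the majority. From these bits and $y[D]$, find $\psi[D]$.
3) Find the set of labels $u(D)$. Select one label, and let $\mathbf a$ denote the still unknown element of $D$ that has it. For each label $u(\mathbf x)$, find the offset $\boldsymbol\epsilon^{\mathbf x}=\mathbf x+\mathbf a$.
4) From parts 2 and 4 of the message, find $\mathbf a_{T_0},\dots,\mathbf a_{T_e}$ and $\mathbf a_T$.
5) From part 3, find the contents of $\mathbf a$ on every register.
6) From $u(\mathbf a)$ and $\mathbf a_J$, find $\mathbf a_{P_1},\dots,\mathbf a_{P_k}$. Output the strings $\mathbf a+\boldsymbol\epsilon^{\mathbf x}$.

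**Theorem 2.** *Fix $e\ge1$ and a power of two $q$. The linear scheme above recovers every $D\in\mathcal D_e$ from $n\log q+e\log n+O(1)$ bits. Evaluating $\phi$ and decoding $\phi[D]$ take time polynomial in $n$.*

*Consequently, for fixed $h\ge2$ and $\ell\ge1$, the minimum information exchange for $(1,h,\ell)$-sets is*
$$n\log q+\big(h\lfloor\ell/2\rfloor+(\ell\bmod2)\big)\log n+O(1).$$

*Proof.* Step 1 is correct by Claim 2, so suppose that $D\ne\emptyset$. The copies of a program have disjoint registers, so at most $e$ of the $2e+1$ copies meet an active coordinate. By Claim 3 every majority in step 2 is correct, and Lemma 4 gives $\psi[D]$.

In step 3, Lemma 3(a) gives $u(D)$. The offset $\boldsymbol\epsilon^{\mathbf x}$ is the unique vector of weight at most $e$ with label $u(\mathbf x)+u(\mathbf a)$. From now on the decoder indexes the elements of $D$ by their labels. For each element it knows $\boldsymbol\epsilon^{\mathbf x}$, $\psi(\mathbf x)$ and $y(\mathbf x)$.

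For step 4, substitute $\mathbf x=\mathbf a+\boldsymbol\epsilon^{\mathbf x}$ in parts 2 and 4:
$$\sigma_i[D]=(\psi[D],0)\cdot(\mathbf a_{T_i},1)+\sum_{\mathbf x\in D}(\psi(\mathbf x),0)\cdot(\boldsymbol\epsilon^{\mathbf x}_{T_i},0),$$
$$\eta[D]=\psi[D]\cdot\mathbf a_T+\sum_{\mathbf x\in D}\psi(\mathbf x)\cdot\boldsymbol\epsilon^{\mathbf x}_T.$$
Both sums are known and $\psi[D]\ne0$, so division gives $\mathbf a_{T_i}$ and $\mathbf a_T$. By (5), the decoder now also knows $\sigma(\mathbf x)$ for every $\mathbf x\in D$.

For step 5, take any copy, whether or not it meets an active coordinate. Make the same substitution for the register contents in (6) and (7), and sum over $D$. Every term that does not involve a register of $\mathbf a$ is known and can be subtracted. What remains is $\hat\sigma\mathbf a_v$ for each sink, and the two right-hand sides of (9) for each inner node.

Process the nodes in reverse topological order. At a sink, divide by $\hat\sigma$. At an inner node, $\mathbf a_{v_0}$ and $\mathbf a_{v_1}$ are already known. The second expression in (9) then gives $\mathbf a_{\bar v}$, and the first gives $\mathbf a_v$.

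All of $\mathbf a_J$ is now known, and (4) gives each $\mathbf a_{P_i}$. Hence step 6 outputs $D$.

The searches in steps 2 and 3 can be exhaustive, because $Q^N$, $Q^{kq^e}$ and the number of vectors of weight at most $e$ are polynomial in $n$. The other operations are field arithmetic and runs of the branching programs. The message length is given by Claim 1. The last statement follows from Lemma 1 and Theorem 1. ∎

By [3], the minimum number of messages is the chromatic number of the square of the graph $\mathcal G_{(1,h,\ell)}$ of [1], whose edges join pairs of $(1,h,\ell)$-sets. Theorem 2 thus says that $\chi(\mathcal G^2_{(1,h,\ell)})=\Theta(q^nn^e)$. It also answers the question of [7], up to an additive constant, when the cluster size is fixed and the side of the array is a fixed power of two.

**Corollary 1.** *Fix $b\ge2$ and a power of two $q$. Consider binary codes on the $n$-dimensional array of side $q$ that correct every error pattern contained in a connected set of at most $b$ cells. Their minimum redundancy is $n\log q+(b-1)\log n+O(1)$.*

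*Proof.* Identify the cells with $\mathbb F_q^n$ coordinatewise. A spanning tree shows that a connected set of at most $b$ cells has at most $b-1$ active coordinates. Apply Theorem 2 with $e=b-1$, and use the vectors $\phi(\mathbf x)$ as the columns of a parity-check matrix.

Conversely, each of the $\binom n{b-1}q^{n-b+1}$ subarrays obtained by fixing all but $b-1$ coordinates contains a corner cell and its $b-1$ neighbours. These patterns are distinct, and sphere packing gives the lower bound. ∎

## V. Reconciling $(t,h,\ell)$-sets with Identifiers

We now combine the messages of the individual blocks by a Reed–Solomon code, with the identifiers as error locators. Locating $t$ blocks takes $2t$ syndromes. We spend this many only on a prefix of each block's message that is guaranteed to be nonzero. Once the identifiers are known, $t$ syndromes suffice for the rest.

### A. Encoding

Let $|I|\le n/3$, and let $e$ be given by (1). Apply the map $\phi$ of Section IV to the $n'=n-|I|$ coordinates outside $I$. Let $R_1$ be its length, and order its bits so that the $\lambda\log q$ bits of $\sigma$ come first. Fix a constant $c=c(q,h,\ell)$ with $\lambda\le c\log n$, and put
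$$w=\max\{\lambda\log q,\ |I|\log q+1\}.$$
Split $\phi(\mathbf x)$ into its first $w$ bits $\phi'(\mathbf x)$ and the remainder $\phi''(\mathbf x)$. Since $R_1\ge n'\log q+1$, we have $R_1-w\ge|I|\log q$ for large $n$.

Let $\gamma'(\mathbf x)$ be $\mathbf x_I$ followed by a one bit and padded with zeros to $w$ bits. Let $\gamma''(\mathbf x)$ be $\mathbf x_I$ padded with zeros to $R_1-w$ bits. Host A sends the sums over $\mathcal S^A$ of

1) $\gamma'(\mathbf x)^j\,\phi'(\mathbf x)\in\mathbb F_{2^w}$, for $0\le j<2t$;
2) $\gamma''(\mathbf x)^j\,\phi''(\mathbf x)\in\mathbb F_{2^{R_1-w}}$, for $0\le j<t$, where $0^0=1$.

### B. Decoding

Let the blocks be $\mathcal B_1,\dots,\mathcal B_s$, where $s\le t$. Let $\gamma'_i$ and $\gamma''_i$ be the constant values of $\gamma'$ and $\gamma''$ on $\mathcal B_i$.

1) Decode the $2t$ sums $\sum_i(\gamma_i')^j\phi'[\mathcal B_i]$ as a Reed–Solomon syndrome, obtaining the identifiers and the values $\phi'[\mathcal B_i]$.
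2) Solve for the values $\phi''[\mathcal B_i]$ from the $t$ sums $\sum_i(\gamma''_i)^j\phi''[\mathcal B_i]$.
3) Decode each $\phi[\mathcal B_i]$ as in Section IV, and attach its identifier.

**Theorem 3.** *Fix a power of two $q$, and fix $t\ge1$, $h\ge2$ and $\ell\ge1$. For $|I|\le n/3$, this linear scheme reconciles $(t,h,\ell)$-sets with identifiers on $I$ in polynomial time, using at most*
$$t(n\log q+e\log n)+t\log q\cdot\max\{0,\ c\log n-|I|\}+O(1)$$
*bits. Hence the minimum information exchange is*

- *$t(n\log q+e\log n)+O(1)$ if $c\log n\le|I|\le n/3$;*
- *$tn\log q+\Theta(\log n)$ if $\log_qt\le|I|\le n/3$.*

*Proof.* With the coordinates in $I$ deleted, each block is a nonempty member of $\mathcal D_e$. So $\phi'[\mathcal B_i]\ne0$ by Claim 2. The $\gamma_i'$ are distinct and nonzero. The sums in step 1 are therefore the syndrome of exactly $s\le t$ errors, and they determine the locators and the error values [15]. This takes polynomial time, using deterministic root finding in characteristic two [16].

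The system in step 2 is a Vandermonde system with $s\le t$ distinct nodes, so its solution is unique. Step 3 is correct by Theorem 2.

The message has $2tw+t(R_1-w)=t(R_1+w)$ bits. Substituting $R_1=(n-|I|)\log q+e\log n+O(1)$ gives the stated length. The two consequences follow from Theorem 1. ∎

Removing the conditions on $I$ would have a consequence for classical coding theory.

**Claim 4.** *Suppose that binary $(t,2,1)$-sets with identifiers on $[n-1]$ can be reconciled with $R$ bits. Then there is a quaternary code of length $L=2^{n-1}$ and minimum distance at least $2t+1$, with at least $4^L2^{-R}$ codewords.*

*Proof.* Represent $\mathcal S\subseteq\mathbb F_2^n$ by the word whose symbol at $\mathbf p\in\mathbb F_2^{n-1}$ is $\{b:(\mathbf p,b)\in\mathcal S\}$. Words at distance at most $t$ represent $(t,2,1)$-sets with identifiers on $[n-1]$. Two distinct words at distance at most $2t$ are both within distance $t$ of some word, so they receive different messages. Take the words that receive the most frequent message. ∎

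Thus a scheme with $tn+o(n)$ bits for all $I$, or without identifiers, would give quaternary $t$-error-correcting codes with redundancy $(t+o(1))\log_4L$. The general upper bounds recorded in [17] give the coefficient $\min\{2t-2,\lceil3(2t-1)/4\rceil\}$, which exceeds $t$ for every $t\ge3$.

## VI. Conclusion

For fixed parameters and alphabets whose size is a power of two, the counting bound is tight up to an additive constant for one block. The same holds for several blocks whose identifiers have length between $c\log n$ and $n/3$. For shorter identifiers we have determined the leading term, but not the coefficient of $\log n$.

The constants in the construction are very large, and it is not intended for practical use. It does not address $h$ or $\ell$ growing with $n$, which is the regime of the rate bounds in [1], or several blocks without identifiers.

## Appendix A: Proof of Lemma 2

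We use the linear form of Noether normalization [18, Chapter 5, Exercise 16]. Let $K$ be an infinite field, and let $A\neq0$ be a commutative $K$-algebra generated by $z_1,\dots,z_N$. Then there are algebraically independent $K$-linear combinations $y_1,\dots,y_r$ of the $z_i$ such that $A$ is integral over $K[y_1,\dots,y_r]$. Integral extensions preserve Krull dimension, so $r=\dim A$.

Let $K$ be the algebraic closure of $\mathbb F_q$. For each map $F$ in (2), let $\mathfrak p_F\subseteq K[Z_1,\dots,Z_N]$ be the kernel of the substitution $Z_i\mapsto F_i$. The quotient by $\mathfrak p_F$ embeds in a polynomial ring in $d$ variables. It is therefore a finitely generated domain of transcendence degree at most $d$, and has dimension at most $d$.

Put $A=K[Z_1,\dots,Z_N]/\bigcap_F\mathfrak p_F$, and let $z_i$ be the image of $Z_i$. A prime ideal that contains this finite intersection contains some $\mathfrak p_F$. Hence $\dim A\le d$.

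Apply normalization. Let the rows of $\Pi$ be the coefficients of $y_1,\dots,y_r$, followed by $d-r$ zero rows. Integrality gives polynomials $G_i$, monic in their last variable, with $G_i(\Pi\mathbf z,z_i)=0$ in $A$. Each substitution $Z_i\mapsto F_i$ factors through $A$, so $G_i(\Pi F,F_i)=0$.

The finitely many coefficients of $\Pi$ and the $G_i$ generate a finite extension $\mathbb F_0$ of $\mathbb F_q$. All these objects depend only on $q$ and $e$. ∎

## Appendix B: Proof of Lemma 4

Fix $i\in[N]$ and an input $\mathbf y\in\mathbb F^d$. The polynomial $G_i(\mathbf y,Z)$ is monic, so it has at most $B$ roots in $\mathbb F$. Regard the distinct roots as bit strings and list them lexicographically as $z_1<z_2<\cdots$.

For $\nu\in[B-1]$, let $p_{i,\nu}(\mathbf y)$ be the first position at which $z_\nu$ and $z_{\nu+1}$ differ. If there are at most $\nu$ roots, take the first position. In both cases, regard it as a position within the $i$-th component of $\mathbb F^N$. These are the $\kappa$ functions.

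Any two roots $z_\nu<z_{\nu'}$ differ at one of these positions. Indeed, let $p$ be the least of $p_{i,\nu}(\mathbf y),\dots,p_{i,\nu'-1}(\mathbf y)$. The roots $z_\nu,\dots,z_{\nu'}$ agree before position $p$. Their bits at $p$ are therefore nondecreasing, and they are not all equal. So $z_\nu$ and $z_{\nu'}$ differ at $p$.

By Lemma 3(b), $\psi_i[D]$ is a root of $G_i(y[D],Z)$. Its bits at these positions thus identify it.

It remains to construct a program for $p_{i,\nu}$. The program scans all $z\in\mathbb F$ in lexicographic order, remembering the last root and the number of roots found. For each $z$, it evaluates $G_i(\mathbf y,z)$ term by term. As a polynomial in $\mathbf y$, this has $O(1)$ terms, each of degree $O(1)$.

Let $(\omega_b)$ be the basis of $\mathbb F$ over $\mathbb F_2$ that defines the bits. A stored element $g$ is multiplied by $y_j$ using
$$g\,y_j=\sum_b\operatorname{bit}_b(y_j)\,g\,\omega_b,$$
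reading one input bit at a time. Each $z$ therefore takes $O(\log Q)$ instructions.

A configuration consists of the instruction number, the root count, and five elements of $\mathbb F$:

- the current candidate $z$;
- the last root found;
- the sum of the completed terms;
- the product formed so far in the current term;
- the partial sum in the current multiplication.

On finding root number $\nu+1$, the program outputs the first position at which it differs from the stored root. If the scan ends before that, it outputs the default position.

Take the configurations as inner nodes and the possible outputs as sinks. An instruction that reads no input becomes a node with equal successors. The graph is acyclic, because the pair formed by $z$ and the instruction number increases at every step. It has $O(Q^5\log Q)$ nodes, and its edges can be listed in polynomial time. ∎
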